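\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\eps}{\varepsilon}

\title{The Size of Hints for Modified Instances:\\
Tight Bounds from Average-Case Nondeterministic Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an instance of size $n$ can undergo a constant number $k$ of changes, the modified instances can all be solved in advance. The resulting table has $O(n^k)$ bits if it records answers, and about $n^{k+1}$ if it records solutions. We prove that no substantially smaller hint exists for satisfiability, vertex cover, and STRIPS planning with positive effects, assuming that some problem in coNP/poly is hard, on an inverse polynomial fraction of its inputs, for nondeterministic circuits of polynomial size. For every fixed $k$ and infinitely many $n$, deciding the modified instance requires $\Omega(n^k)$ bits of hint, and finding a solution requires $n^{k+1-\eps}$. The hint may take unbounded time to compute and any polynomial time to use. These bounds follow from a general result: under the same assumption, there are nondeterministic circuits of size $N^\eps$ whose $N$-bit truth tables cannot be produced in polynomial time from $o(N)$ bits. Some average-case assumption is necessary, since the bounds for satisfiability imply that NP/poly is hard on average for deterministic circuits.
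\end{abstract}

\section{Introduction}

A hard problem often has to be solved again after a small change: a clause is added to a formula, an edge to a graph, a fact to the initial state of a planning instance. Liberatore~\cite{Lib04} asked whether information about the original instance can make the new one easy. He called this information a \emph{hint}, and studied two kinds:

\begin{description}
\item[solutions of the original instance,] which do not help in general, even for one or two changes;
\item[arbitrary data structures of polynomial size,] which do not help for unrestricted changes unless the polynomial hierarchy collapses, but do help for any constant number $k$ of changes.
\end{description}

The positive result uses a table with an entry for every possible change. On instances of size $n$ it has about $n^k$ entries. As Liberatore observes in his conclusions, a solver is unlikely to leave such a table behind, and what solvers do leave behind is difficult to analyze, because it depends on the solver. Both remarks lead to one question: \emph{is there a useful hint that is much smaller than the table?}

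We show that there is none, under an average-case form of $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$ (Assumption~\ref{hard}). The result covers the three problems of~\cite{Lib04} and every fixed $k\ge1$. Deciding the modified instance takes $\Theta(n^k)$ bits of hint, and finding a solution takes $n^{k+1-\eps}$ bits for every $\eps>0$, where the lower bounds hold for infinitely many $n$. For example, a solver with $n^{1.99}$ bits of memory cannot always retain enough to find a model in polynomial time after one unit clause is added.

Known techniques do not give such bounds. Counting does not apply, since the instance determines the table. The compilability classes~\cite{CDLS02} separate polynomial from superpolynomial size. Their parameterized versions~\cite{Che05,BdHLS16} ask whether the exponent can be independent of a parameter, and do not determine its value. Gajulapalli et al.~\cite{GGKS26} derive polynomial space bounds with unbounded preprocessing from exponential-time hypotheses, but these require fast queries, while our query time may exceed the size of the whole table. Amir, Beigel, and Gasarch~\cite{ABG03} show that unrelated instances of satisfiability need one bit of help each unless the polynomial hierarchy collapses (see also~\cite{BEG14}). A formula of size $n$, however, cannot hold more than $n$ unrelated instances.

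The closest method is that of Buresh-Oppenheim and Santhanam~\cite{BS06}. Having a short description is a property in NP. A generator in the style of Nisan and Wigderson~\cite{NW94} that fools nondeterministic tests therefore produces incompressible strings. This requires a function whose values look random to nondeterministic circuits. Functions in NP do not have this property: a test can ask for a witness for every positive entry of the table.

We use the one weakness that nondeterministic tests have under the assumption. If such a test accepts, it keeps accepting when a hard negative instance is replaced by a positive one. We make replacements of this kind, while keeping the \emph{old} table, until the table is essentially independent of the instance. The obstacle is that every replacement biases the instance, and a short instance cannot carry the bias needed for a long table. We overcome it with a tree of gadgets, in which the bias of many children is exchanged for a bias of their parent that does not depend on the number of children.

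The outcome is a statement about NP in general (Theorem~\ref{tables}). Mild, superpolynomial hardness on average yields functions with very small nondeterministic circuits whose truth tables are incompressible, up to a constant factor. We prove it in the section on satisfiability, and then apply it to vertex cover and planning.

\section{Propositional Satisfiability}

The \emph{size} $n$ of a set of clauses $F$ is its number of literal occurrences. A \emph{$k$-change} adds or deletes at most $k$ clauses in total, over the variables of $F$. The \emph{decision problem} asks whether the modified formula is satisfiable. The \emph{search problem} also asks for a model when there is one. Throughout, $k$ is a constant and logarithms are in base two.

Consider a polynomial-time algorithm that receives $F$, a string $a$, and a $k$-change. The string $a$ is a \emph{hint} for $F$ if it makes the algorithm correct on every $k$-change of $F$. A problem \emph{has hints of size} $S(n)$ if, for some such algorithm, every instance has a hint of at most $S(n)$ bits. It \emph{requires} $S(n)$ bits if, for every such algorithm, there are arbitrarily large instances with no hint of at most $S(n)$ bits.

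\subsection{The Table}

A formula with some added clauses is satisfiable if and only if it is satisfiable together with one literal from each of them. It is therefore enough to tabulate the changes that consist of at most $k$ deleted clauses and added literals. There are $O(n^k)$ of these. The decision problem thus has hints of size $O(n^k)$, and the search problem has hints of size $O(n^{k+1})$.

A \emph{nondeterministic circuit} has ordinary inputs and guessed inputs, and accepts if some guess makes it output $1$. The lower bounds rest on the following assumption.

\begin{assumption}\label{hard}
There are functions $f_\ell:\bits^\ell\to\bits$ with nondeterministic circuits of polynomial size, and a constant $b$, with the following property. For every $c$ there are infinitely many $\ell$ such that every nondeterministic circuit of size at most $\ell^c$ differs from $\neg f_\ell$ on more than a fraction $\ell^{-b}$ of the inputs.
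\end{assumption}

\begin{theorem}\label{sat}
Suppose that Assumption~\ref{hard} holds, and let $k\ge1$. The decision problem for $k$-changes requires $\gamma_k n^k$ bits, for some constant $\gamma_k>0$. The search problem requires $n^{k+1-\eps}$ bits, for every $\eps>0$. Both bounds hold even if clauses have at most three literals and changes only add unit clauses.
\end{theorem}

The next four subsections prove this theorem.

\subsection{Hard Instances}

Assumption~\ref{hard} follows from the security of the subset-sum generator against nondeterministic tests, which was conjectured by Rudich~\cite{Rud97} (see also~\cite{TZ23}). Indeed, let $f$ tell whether a subset-sum instance with $t$ numbers modulo $2^{t+1}$ is solvable. The number $X$ of solutions of a uniform instance satisfies $\E X=1/2$ and $\E X^2\le3/4$, and instances with a planted solution have density $2X$. A circuit that computes $\neg f$ with error $1/100$ accepts uniform instances with probability at least $0.49$. By the Cauchy--Schwarz inequality, it accepts planted ones with probability at most $\sqrt{0.03}<0.18$, and so it breaks the generator.

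From now on we fix any $f=f_\ell$ as in the assumption. Let $\delta$ be the largest power of two with $2\delta\le\ell^{-b}$. We restrict $\ell$ to an infinite set of lengths on which no nondeterministic circuit of size $s(\ell)=\ell^{\omega(1)}$ computes $\neg f$ with error at most $2\delta$. All statements refer to sufficiently large $\ell$ in this set, and \emph{negligible} means $\ell^{-\omega(1)}$. Since constants are circuits, $f$ takes each value on more than a fraction $2\delta$ of its inputs.

The first lemma is a one-sided version of Impagliazzo's hard-core lemma. It follows the minimax proof due to Nisan~\cite{Imp95}.

\begin{lemma}\label{core}
Let $\eta=s^{-1/4}$. There are distributions $\mu_0$ on $f^{-1}(0)$ and $\mu_1$ on $f^{-1}(1)$, giving probability at most $2^{-\ell}/\delta$ to each string, such that every nondeterministic circuit $T$ of size at most $1/\eta$ satisfies
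\[
\Pr_{y\sim\mu_0}[T(y)]\le\Pr_{y\sim\mu_1}[T(y)]+\eta .
\]
\end{lemma}

\begin{proof}
Suppose not. The admissible pairs $(\mu_0,\mu_1)$ form a compact convex set. By the minimax theorem, there is a distribution on circuits $T$ such that $g(y)=\Pr_T[T(y)]$ satisfies $\E_{\mu_0}g>\E_{\mu_1}g+\eta$ for all admissible pairs.

Take $\mu_0$ uniform on the $\delta2^\ell$ negative instances with the smallest $g$, and $\mu_1$ uniform on the $\delta2^\ell$ positive instances with the largest $g$. All other negative instances have $g\ge\E_{\mu_0}g$, and all other positive ones have $g\le\E_{\mu_1}g$. Some sample of $O(\ell/\eta^2)$ circuits estimates $g$ within $\eta/3$ on all inputs. Accept when the estimate is above the midpoint of the two expectations. This is a nondeterministic circuit of size $O(\ell/\eta^3)\le s$ that computes $\neg f$ with error at most $2\delta$, a contradiction.
\end{proof}

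\subsection{A Single Gadget}

The gadget extracts $B$ short strings from many instances of $f$. It combines the random monotone formulae of Talagrand~\cite{Tal96} with the isolation of witnesses by hashing~\cite{VV86}. The idea of using noise-sensitive monotone functions to remain within NP comes from hardness amplification~\cite{OD04,HVV06}.

Let $L=\ell/\delta$. Let $B$ and $\lambda$ be integers, bounded by a polynomial in $\ell$, with $\ell\le\lambda\le B/(8L)$. Set $M=B^2L^2$, and let $J$ be the set of integers within $\sqrt{M\ell}=BL\sqrt\ell$ of $M\Pr[f=1]$.

For $j\in J$ we have $j-B\ge\delta M=B^2L\ell$, and so $\binom{j+1}{B}/\binom jB\le1+1/(BL\ell)$. Thus $\binom jB$ varies over $J$ by a factor of at most $e^{2/\sqrt\ell}\le2$. We can therefore fix an integer $h\le M+3$ such that
\[
1/8\le\binom jB2^{-h}\le1/2\qquad\text{for all }j\in J.
\]
Let $q_j$ be the probability that exactly one of $\binom jB$ independent events of probability $2^{-h}$ occurs. Then $1/16\le q_j\le1/2$. Let $p_j$ be the distribution that gives a uniform string of $\lambda$ bits with probability $q_j$, and the symbol $\bot$ otherwise. Each of its outcomes has probability at least $2^{-\lambda-4}$.

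An \emph{input} of the gadget is a string
\[
x=(y_1,\dots,y_M,\varphi_1,\dots,\varphi_B),
\]
where $y_i\in\bits^\ell$ and each $\varphi_c$ is a polynomial of degree less than $B$ over $\GF(2^{2M})$. Its length is $m=M\ell+2B^2M$. We identify the subsets of $[M]=\{1,\dots,M\}$ with distinct field elements. A set $A\subseteq[M]$ is \emph{marked} by $\varphi_c$ if $|A|=B$ and the first $h$ bits of $\varphi_c(A)$ are zero. Its \emph{value} is then the last $\lambda$ bits of $\varphi_c(A)$.

For $I\subseteq[M]$, if exactly one subset of $I$ is marked by $\varphi_c$, let $u_c(I,\varphi)$ be its value. Otherwise let $u_c(I,\varphi)=\bot$. Write $u=(u_1,\dots,u_B)$. The \emph{output} of the gadget is
\[
u(x)=u(I(x),\varphi),\qquad\text{where } I(x)=\{i\mid f(y_i)=1\}.
\]

The next lemma replaces the output by a fresh random one, at the price of a bias on the input. The essential point is that the bias $\kappa$ does not depend on $B$.

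\begin{lemma}\label{gadget}
Let $\kappa(\lambda)=100\lambda^2L^4$. There are a distribution $\mathcal Y_\lambda$ of pairs $(j,\xi)\in J\times\bits^m$ and a negligible $\eta'$ such that:
\begin{enumerate}
\item given $j$, every value of $\xi$ has probability at most $2^{\kappa(\lambda)-m}$;
\item every family $(T_u)$ of nondeterministic circuits of size at most $1/\eta$ satisfies
\[
\Pr[T_{u(x)}(x)]\le\Pr[T_{u^*}(\xi)]+\eta',
\]
where $x$ is uniform, $(j,\xi)\sim\mathcal Y_\lambda$, and, given $(j,\xi)$, the $B$ components of $u^*$ are drawn independently from $p_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\tau=8\lambda L/B\le1$, $\theta=\tau\delta$, and $\Delta=2\lambda M/B$. Then $\tau^2M=64\lambda^2L^4$ and $\theta M=4\ell\Delta$.

\medskip\noindent\emph{Step 1: replacing negative instances.}
Let $U$ be the uniform distribution on $\bits^\ell$. Put each $i\in[M]$ in a set $R$ independently with probability $\theta$. For $i\notin R$, draw $y_i$ from $(U-\theta\mu_0)/(1-\theta)$, which is a distribution because $\theta\le\delta$. Let $I=\{i\notin R\mid f(y_i)=1\}$. Draw $\varphi$ uniformly and let $u=u(I,\varphi)$.

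If the $y_i$ with $i\in R$ are now drawn from $\mu_0$, then $x$ is uniform and $u=u(x)$. We draw them from $\mu_1$ instead. Since $u$ is determined before they are drawn, Lemma~\ref{core} applies to one coordinate at a time, and $\Pr[T_u(x)]$ decreases by at most $M\eta$. The rest of the proof concerns this second experiment. We show that its pair $(x,u)$ is at negligible statistical distance from $(\xi,u^*)$.

\medskip\noindent\emph{Step 2: the distribution $\mathcal Y_\lambda$.}
Let $e_0=\theta2^\ell\mu_0$ and $e_1=\theta2^\ell\mu_1$. These functions take values in $[0,\tau]$. The density of $y=(y_1,\dots,y_M)$ with respect to the uniform distribution is
\[
W(y)=\prod_i\bigl(1+e_1(y_i)-e_0(y_i)\bigr),
\]
and the expectation of $W(y)$ in the experiment is at most $(1+\tau^2)^M\le e^{\tau^2M}$. Given $y$, the set $I$ is obtained from $I(x)$ by removing each $i$ independently with probability $\pi(y_i)$, where $\pi=e_1/(1+e_1)\le1/2$. The expectation of $\pi(y_i)$ is $\theta$.

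Call a pair $(y,j)$ \emph{good} if
\[
j\in J,\qquad W(y)\le2^\ell e^{\tau^2M},\qquad
\sum_i\pi(y_i)\ge2\ell\Delta,\qquad \Pr[\,|I|=j\mid y\,]\ge2^{-\ell}.
\]
The pair $(y,|I|)$ violates each condition with negligible probability. This follows, in order, from the inequalities of Hoeffding, Markov, and Chernoff, and from a union bound over $j$. For the first, note that $|I|$ is binomial with mean $M\Pr[f=1]$. We also discard every $j$ whose good pairs have total probability less than $2^{-\ell}$, which costs at most $(M+1)2^{-\ell}$.

Let $\mathcal Y_\lambda$ be the distribution of $(|I|,x)$, conditioned on $(y,|I|)$ being one of the remaining good pairs. Given $j$, the density of $x$ is at most $2^{2\ell}e^{\tau^2M}\le2^{\kappa(\lambda)}$. This proves the first claim.

For the second, fix a good pair $(y,j)$. Then $\varphi$ is still uniform and independent of $I$. Every value of $I$ has conditional probability at most $2^\ell\prod_i(1-\pi(y_i))\le2^{\ell-2\ell\Delta}$. Let $I'$ be an independent copy of $I$, and call $I,I'$ \emph{near} if $|I\setminus I'|<\Delta$. At most $(M+1)^{2\Delta}\le2^{\ell\Delta}$ sets of size $j$ are near a given one. Hence
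\begin{equation}\label{near}
\Pr[I,I'\text{ are near}]\le2^{\ell-\ell\Delta}\le2^{-(\lambda+4)B-\ell}.
\end{equation}

\medskip\noindent\emph{Step 3: sets that are not near.}
Fix sets $I,I'$ of size $j$ that are not near. We claim that $(u_c(I,\varphi),u_c(I',\varphi))$ is within statistical distance $2^{1-2\lambda}$ of two independent samples of $p_j$.

Suppose first that $\varphi_c$ is a completely random function. If we use an independent copy of it for the subsets of $I\cap I'$ when computing the second component, we obtain exactly two independent samples. This alters the result only if some subset of $I\cap I'$ is marked in one of the two copies. The probability of that is at most
\[
2\cdot2^{-h}\binom{|I\cap I'|}{B}\le(1-\Delta/M)^B\le e^{-2\lambda}.
\]

The actual $\varphi_c$ is $2r$-wise independent for $r=2\lambda$. Let $\Omega$ be the family of $B$-element sets contained in $I$ or in $I'$, so that $|\Omega|2^{-h}\le1$. Let $G$ be the event that certain specified members of $\Omega$, at most $r$ in number, are marked with specified values. Consider the probability that $G$ holds and no other member is marked. It lies between the truncations of inclusion--exclusion at depths $r-1$ and $r$. These truncations are the same for $\varphi_c$ as for a random function, and they differ by at most $\Pr[G]/r!$. The sum of $\Pr[G]$ over all such events is at most $\sum_i1/i!=e$. In both models, more than $r$ members are marked with probability at most $1/r!$. The two distributions of marks and values on $\Omega$ are therefore within distance $(e+2)/r!\le2^{-2\lambda}$. The claim follows.

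\medskip\noindent\emph{Step 4: a second moment.}
We finish as in the leftover hash lemma~\cite{HILL99}. Define
\[
K(I,I')=\sum_v\frac{\Pr_\varphi[u_1(I,\varphi)=u_1(I',\varphi)=v]}{p_j(v)},
\]
where $v$ ranges over $\bits^\lambda\cup\{\bot\}$. This is the expectation of a function with values in $[0,2^{\lambda+4}]$, and it would equal $1$ for independent samples of $p_j$. So $K\le2^{\lambda+4}$ always, and by Step~3, $K\le1+2^{5-\lambda}$ when $I,I'$ are not near.

Let $Q_\varphi$ be the distribution of $u(I,\varphi)$ for fixed $\varphi$. Since the $\varphi_c$ are independent, (\ref{near}) gives
\[
\E_\varphi\sum_z\frac{(Q_\varphi(z)-p_j^B(z))^2}{p_j^B(z)}
=\E_{I,I'}\,K(I,I')^B-1
\le(1+2^{5-\lambda})^B-1+2^{-\ell}.
\]
This is negligible. By the Cauchy--Schwarz inequality, so is the expected statistical distance between $Q_\varphi$ and $p_j^B$. Averaging over $(y,j)$ proves the second claim.
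\end{proof}

The fresh output of a gadget can be used to erase the bias of other gadgets. This is another form of the leftover hash lemma.

\begin{lemma}\label{erase}
Let $\xi$, $\alpha$, $v$ be independent random elements of $\GF(2^m)$. Suppose that every value of $\xi$ has probability at most $2^{\kappa-m}$, that $\alpha$ is uniform, and that $v$ is uniform on a set of $2^\lambda$ elements. Then $(\alpha,\xi-\alpha v)$ is within statistical distance $2^{(\kappa-\lambda)/2}$ of uniform.
\end{lemma}

\begin{proof}
Let $W\le2^\kappa$ be the density of $\xi$. The density of the pair at $(\alpha,\beta)$ is the average of $W(\alpha v+\beta)$ over the $2^\lambda$ values of $v$. For uniform $(\alpha,\beta)$, these terms are pairwise independent, with mean $1$ and variance at most $2^\kappa$. Their average has variance at most $2^{\kappa-\lambda}$.
\end{proof}

\subsection{A Tree of Gadgets}

We can now prove the main technical result.

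\begin{theorem}\label{tables}
Suppose that Assumption~\ref{hard} holds. For every $\eps>0$ there is $\gamma>0$ with the following property. Let $D$ be any algorithm that takes a nondeterministic circuit with $\log N$ ordinary inputs and a string, and runs in time polynomial in $N$. Then for infinitely many $N$ there is such a circuit $C$, of size at most $N^\eps$, whose truth table differs from $D(C,a)$ for all strings $a$ of at most $\gamma N$ bits.
\end{theorem}

In particular, when $D$ evaluates the deterministic circuit described by $a$, we obtain functions with nondeterministic circuits of size $N^\eps$ that need deterministic circuits of size $\Omega(N/\log N)$. This is the maximum possible, up to a constant factor.

We arrange the gadgets in a tree, as in the construction of pseudorandom functions~\cite{GGM86,Rud97}. The nodes at each depth share their random bits through a design of Nisan and Wigderson~\cite{NW94}.

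Fix a constant $d\ge2$. Let $\lambda_{d-1}=\ell$ and $\lambda_i=\kappa(\lambda_{i+1})+2\ell$ for $i=d-2,\dots,0$. These numbers are polynomial in $\ell$. Having fixed them, let $B$ be the least power of two that is at least $8\lambda_0L$ and at least the size of the circuit for $f$.

The \emph{nodes} are the strings over $[B]$ of length at most $d$, and the children of $w$ are the nodes $wc$. The nodes of length $d$ are the \emph{leaves}, and the others are \emph{inner}. An inner node of depth $i$ carries a gadget with parameter $\lambda_i$. The input length $m$ is the same for all of them.

Let $Q$ be the least power of two that is at least $2Bm$. A \emph{seed} is a string $\sigma=(x_0,\sigma_0,\dots,\sigma_{d-2})$, where $x_0$ has $m$ bits and each $\sigma_i$ has one bit for every point of $\GF(Q)^2$. View $[B]$ as a subset of $\GF(Q)$. For a node $w=c_1\cdots c_i$ with $i\le d-2$, let $S_w$ be the graph of the polynomial $c_1+c_2X+\dots+c_iX^{i-1}$ on the first $2Bm$ field elements. For distinct nodes $w,w'$ of equal depth, $|S_w\cap S_{w'}|<d$. We read the bits of $\sigma_i$ on $S_w$ as $B$ pairs $(\alpha_{wc},\beta_{wc})$ of elements of $\GF(2^m)$, one for each child of $w$.

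A seed determines which nodes are \emph{alive}. The root is alive and has input $x_0$. If an inner node $w$ is alive with input $x_w$, its alive children are the $wc$ with $u_c(x_w)\ne\bot$. If such a child is inner, its input is
\[
x_{wc}=\alpha_{wc}\,u_c(x_w)+\beta_{wc},
\]
where values are padded with zeros to $m$ bits. Let $Z(\sigma)$ be the set of alive leaves.

Being alive involves uniqueness, but it can be read from the truth table of a small nondeterministic circuit. A \emph{path} for a node $c_1\cdots c_i$ is a sequence of sets $A_1,\dots,A_i$ chosen as follows. Start with $x=x_0$. At step $t$, choose any $A_t\subseteq I(x)$ marked by the polynomial $\varphi_{c_t}$ of $x$. If $t<i$, replace $x$ by $\alpha_{c_1\cdots c_t}v+\beta_{c_1\cdots c_t}$, where $v$ is the $\lambda_{t-1}$-bit value of $A_t$. By induction on the depth,
\begin{equation}\label{alive}
w\text{ is alive}\iff\text{every nonempty prefix of $w$ has exactly one path.}
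\end{equation}

Let $C_\sigma$ take a node $w$ and a number in $\{1,2\}$, and accept if $w$ has at least that many paths. It guesses the paths, together with witnesses for the instances of $f$ that they use. Its inputs can be coded with $\log N$ bits, where $N=4B^d$; other strings are rejected. The numbers $\ell$, $L$, $\lambda_i$ and the size of the circuit for $f$ are all at most $B$. Hence $C_\sigma$ is a fixed circuit with $\sigma$ wired in, and has size $O(B^{c_0})$ for an exponent $c_0$ that does not depend on $d$.

We compare $(\sigma,Z(\sigma))$ with an ideal pair $(\sigma^*,Z^*)$. Independently for every inner node $w$, of depth $i$, draw $(j_w,\xi_w)\sim\mathcal Y_{\lambda_i}$. Then put each $c\in[B]$ in a set $\Pi_w$ independently with probability $q_{j_w}$. We call $(j_w,\xi_w,\Pi_w)$ the \emph{ideal data} of $w$. Let $Z^*$ be the set of leaves reached from the root by steps from $w$ to $wc$ with $c\in\Pi_w$. Let $\sigma^*$ be an independent uniform seed in which $x_0$ is replaced by $\xi_{\rm root}$.

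\begin{lemma}\label{tree}
Let $T$ be a nondeterministic circuit of size polynomial in $\ell$. For uniform $\sigma$, the probability that $T$ accepts $(\sigma,Z(\sigma))$ exceeds the probability that it accepts $(\sigma^*,Z^*)$ by at most a negligible amount.
\end{lemma}

\begin{proof}
List the inner nodes in depth-first order, with each node after its descendants. For each initial segment $P$ of the list we define an experiment $H_P$. Draw a uniform seed and the ideal data. If the root is in $P$, overwrite $x_0$ with $\xi_{\rm root}$. Declare the root alive. For $i=0,\dots,d-1$, carry out each of the following steps on all alive nodes $w$ of depth $i$ before going on to the next step.
\begin{enumerate}
\item If $w\in P$, its alive children are given by $\Pi_w$. If $w\notin P$, let $u^w=u(x_w)$; its alive children are the $wc$ with $u^w_c\ne\bot$.
\item If $w\notin P$, then for each alive child $wc\in P$ overwrite $\beta_{wc}$ in the seed with $\xi_{wc}-\alpha_{wc}u^w_c$.
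\item If $w\notin P$, then for each alive inner child $wc\notin P$ set $x_{wc}=\alpha_{wc}u^w_c+\beta_{wc}$.
\end{enumerate}
The result is the final seed and the set of alive leaves. It is distributed as $(\sigma,Z(\sigma))$ when $P$ is empty, and as $(\sigma^*,Z^*)$ when $P$ is the whole list.

Let $w$ be the first node outside $P$, let $i$ be its depth, and let $P'=P\cup\{w\}$. A node outside $P$ with a child in $P$ is either $w$ or an ancestor of $w$. So at most one node of each depth overwrites anything, the overwritten positions do not conflict, and $\sigma_{i+1},\sigma_{i+2},\dots$ are untouched. There are polynomially many nodes, so it suffices to show that passing from $H_P$ to $H_{P'}$ lowers the acceptance probability by at most a negligible amount that does not depend on $P$.

Fix the ideal data of all nodes except $w$. Fix also all bits of the initial seed except those of $\beta_w$, or of $x_0$ if $w$ is the root. This determines whether $w$ is alive. If it is not, the two experiments coincide. If it is, then $x_w$ is uniform in $H_P$, and the free bits of the seed equal $x_w$ plus a constant.

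Let $\Psi(x,u)$ be the result of $H_P$ when the free bits are set so that $x_w=x$, and the vector $u$ is used as $u^w$. The result of $H_P$ is $\Psi(x,u(x))$ for uniform $x$. We claim that, for fixed $u$, every bit of $\Psi(x,u)$ depends on fewer than $d$ bits of $x$.
\begin{itemize}
\item All overwritten values are fixed. In the final seed, only the free bits vary, and each depends on one bit of $x$.
\item The leaves below $w$ are determined by $u$ and the fixed ideal data, since all inner nodes strictly below $w$ are in $P$.
\item Any other leaf is determined by fixed data and by the pairs $(\alpha,\beta)$ of its ancestors. Only the pair of its ancestor $w'\ne w$ of depth $i$ lies in $\sigma_{i-1}$. This pair is disjoint from $\beta_w$ if $w'$ is a sibling of $w$, and otherwise shares fewer than $d$ positions with it.
\end{itemize}
Thus $T_u(x)=T(\Psi(x,u))$ has a nondeterministic circuit of polynomial size. By Lemma~\ref{gadget}, we lose at most $\eta'$ by passing to $\Psi(\xi_w,u^*)$. Here $u^*_c$ is a fresh uniform string $v_c$ of $\lambda_i$ bits if $c\in\Pi_w$, and $\bot$ otherwise.

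Now let the fixed data be random again. The experiment we have reached differs from $H_{P'}$ in one respect only. If $w$ is alive and its children are inner, then for $c\in\Pi_w$ the element $\beta_{wc}$ is overwritten with $\xi_{wc}-\alpha_{wc}v_c$, before any other use of $\sigma_i$. The variables $\xi_{wc}$ and $v_c$ are used nowhere else. Given $j_{wc}$, the string $\xi_{wc}$ is independent of all other data and has density at most $2^{\kappa(\lambda_{i+1})}$. Since $\lambda_i=\kappa(\lambda_{i+1})+2\ell$, Lemma~\ref{erase} shows that the overwritten pairs $(\alpha_{wc},\beta_{wc})$ are jointly within distance $B2^{-\ell}$ of uniform pairs independent of the rest. With uniform pairs, the experiment is $H_{P'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tables}]
Choose $d>c_0/\eps$, so that $C_\sigma$ has size at most $N^\eps$. Define $\gamma$, which depends only on $d$, by
\[
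(15/16)^{B(B/32)^{d-1}}=2^{-2\gamma N}.
\]
Suppose the statement fails for $D$. Let $T(\sigma,Z)$ guess a string $a$ of at most $\gamma N$ bits, compute $D(C_\sigma,a)$, read from it a set of leaves by~(\ref{alive}), and accept if this set is $Z$. This circuit has size polynomial in $\ell$. For large $\ell$ it accepts $(\sigma,Z(\sigma))$ for every $\sigma$. For each $\sigma$, it accepts fewer than $2^{\gamma N+1}$ sets.

In the ideal experiment, all the sets $\Pi_w$ have at least $B/32$ elements, except with negligible probability. Fix $\sigma^*$, all pairs $(j_w,\xi_w)$, and sets $\Pi_w$ of at least this size at all depths less than $d-1$. At least $(B/32)^{d-1}$ nodes of depth $d-1$ are reached. Their children belong to $Z^*$ independently, each with probability between $1/16$ and $1/2$. Every value of $Z^*$ therefore has probability at most $2^{-2\gamma N}$. So $T$ accepts $(\sigma^*,Z^*)$ with negligible probability, contradicting Lemma~\ref{tree}.
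\end{proof}

\subsection{From Tables to Formulae}

It remains to let $k$ unit clauses select an entry of the table.

\begin{lemma}\label{select}
From a nondeterministic circuit $C$ with $kt$ ordinary inputs one can build, in time polynomial in $2^t+|C|$, a set $F$ of clauses of at most three literals with the following properties. It has size $O(k2^t+|C|)$, and has variables $s_{i,z}$ for $i\in[k]$ and $z\in\bits^t$. The set $F\cup\{s_{1,z_1},\dots,s_{k,z_k}\}$ is satisfiable if and only if $C$ accepts $z_1\cdots z_k$, and each of its models contains an accepting guess for this input.
\end{lemma}

\begin{proof}
Use a variable for every input and gate of $C$, with clauses stating that the gates are evaluated correctly and the output is $1$. Add a variable $s_{i,z}$ for each nonempty string $z$ of at most $t$ bits. Let $s_{i,z}$ imply that bit $|z|$ of the $i$-th block of inputs equals the last bit of $z$. If $|z|>1$, let it also imply $s_{i,z'}$, where $z'$ is $z$ without its last bit. The unit clauses then force the input $z_1\cdots z_k$. Conversely, an accepting computation extends to a model by making $s_{i,z}$ true exactly when $z$ is a prefix of $z_i$.
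\end{proof}

\begin{proof}[Proof of Theorem~\ref{sat}]
For the decision problem, use Theorem~\ref{tables} with exponent $1/k$. Given a circuit $C$ of size at most $N^{1/k}$, pad its inputs to $kt$ bits, with $t=\lceil(\log N)/k\rceil$, and apply Lemma~\ref{select}. The formula $F$ has size $n=O(N^{1/k})$, so $\gamma_kn^k\le\gamma N$ for a suitable constant $\gamma_k$. Given an algorithm for modified instances, let $D(C,a)$ build $F$ and run the algorithm with $a$ on all $2^{kt}$ selections. If $a$ is a hint for $F$, this yields the truth table of $C$. For the circuits provided by Theorem~\ref{tables}, every hint is therefore longer than $\gamma_kn^k$.

For the search problem we let one model reveal many entries. Assume $\eps<1$, and use Theorem~\ref{tables} with exponent $\eps'=\eps/(k+1)^2$. Divide the table of $C$ into rows of length $r=2^{\lceil(\log N)/(k+1)\rceil}$. Let $g$ be a constant power of two, to be fixed below. Define a circuit $C'$ whose input is a row and a number $i\in\{0,\dots,g-1\}$. It makes a guess for $C$ on each entry of the row, and accepts if at least $ir/g$ of these guesses are accepting. It has size $O(rN^{\eps'})$, and there are $gN/r=O(N^{k/(k+1)})$ possible inputs. Lemma~\ref{select} turns it into a formula $F$ of size $n=O(N^{1/(k+1)+\eps'})$. Hence
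\[
n^{k+1-\eps}=O\bigl(N^{1-\eps^2/(k+1)^2}\bigr)=o(N).
\]

Suppose $F$ has a hint of this length. For each row, find the largest $i$ that gives a satisfiable formula, and a model of it. The model exhibits accepting guesses for all but at most $r/g$ of the ones in the row. At most $N/g$ ones are missed in the whole table. Their positions can be written with $O((N/g)\log g)$ bits, by listing the gaps between them. For a large enough $g$ this is at most $\gamma N/2$. The hint and the list together have fewer than $\gamma N$ bits, and a fixed algorithm $D$ recovers the table from them and $C$ in time polynomial in $N$. For the circuits provided by Theorem~\ref{tables}, this is impossible.
\end{proof}

\subsection{The Need for Average-Case Hardness}

Negative results on compilation usually assume only that the polynomial hierarchy does not collapse. Deriving Theorem~\ref{sat} from that assumption would also derive average-case hardness of NP/poly from worst-case hardness.

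\begin{theorem}\label{converse}
Suppose that for all functions $f_\ell$ with nondeterministic circuits of polynomial size there are deterministic circuits of polynomial size that compute $f_\ell$ with error at most $1/\ell$, for all large $\ell$. Then, for all large $k$, the decision problem for $k$-changes has hints of size $O(n^{k-1})$.
\end{theorem}

\begin{proof}
Consider the functions of $\ell$ inputs that have nondeterministic circuits with at most $\ell$ gates. Let $f_\ell$ be one that needs the largest deterministic circuit to be computed with error at most $1/\ell$. The hypothesis, applied to this sequence, gives a constant $c$ such that size $\ell^c$ suffices for all these functions, when $\ell$ is large.

The entries of the table of $F$ can be indexed with $k\log n+O(k)$ bits. As a function of the index, the table has a nondeterministic circuit of size $O(kn\log n)$, which is at most $n^2$ for large $n$. Pad it to $\ell=n^2$ inputs, take a deterministic approximation, and fix the padding so as to minimize the error. We obtain a circuit of size $n^{2c}$ that is wrong on $O(n^{k-2})$ entries. This circuit and the list of its errors form a hint of $O((n^{2c}+n^{k-2})\log n)$ bits, which is $O(n^{k-1})$ for $k\ge2c+2$.
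\end{proof}

\subsection{Summary}

Under Assumption~\ref{hard}, the situation for satisfiability is as follows.

\begin{enumerate}
\item The table of answers is optimal up to a constant factor. Since $F$ entails a clause exactly when $F$ is inconsistent with the negations of its literals, compiling a formula for the entailment of clauses of $k$ literals also requires $\Omega(n^k)$ bits, in any representation.
\item The table of models is optimal up to a factor $n^\eps$.
\item In~\cite[Section~2.2]{Lib04} it is left open whether a carefully chosen model can help when one clause is added. For the search problem it cannot. Neither can $n^{1-\eps}$ chosen models, since they occupy at most $n^{2-\eps}$ bits.
\end{enumerate}

\section{Vertex Cover}

An instance is a graph with a bound $b$, and its size $n$ is the number of nodes and edges. A $k$-change adds at most $k$ edges. The decision problem asks whether the new graph has a vertex cover of at most $b$ nodes, and the search problem asks for one.

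A cover of the new graph is a cover of the old one that contains an endpoint of each new edge. It suffices to tabulate, for each set of at most $k$ nodes, whether some cover of at most $b$ nodes contains it. For the search problem we store a smallest cover that contains it. This gives hints of size $O(n^k)$ and $O(n^{k+1})$, and the second also yields minimum covers.

\begin{theorem}\label{cover}
Suppose that Assumption~\ref{hard} holds. For all $k\ge1$ and $\eps>0$, the decision problem for vertex cover under $k$-changes requires $\Omega(n^k)$ bits. The search problem, and hence the problem of finding a minimum cover, requires $n^{k+1-\eps}$ bits.
\end{theorem}

\begin{proof}
We use the standard reduction, with the treatment of added unit clauses from~\cite{Lib04}. Let $F$ have clauses of at most three literals. For each variable, create two adjacent nodes, one for each of its literals. For each clause, create a clique with one node per literal, and join each of these nodes to the node of that literal. For each literal $l$, create also an isolated node $l'$. Let $b$ be the number of variables, plus the size of $F$, minus the number of clauses.

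A cover of at most $b$ nodes has exactly one node for each variable, all nodes but one of each clique, and no other node. Its literals form a model of $F$, and every model arises in this way. After the edge $\{l,l'\}$ is added, such a cover must contain $l$. Adding $k$ unit clauses thus corresponds to adding $k$ edges, and covers yield models. The size of the graph is linear in that of $F$, so both bounds follow from Theorem~\ref{sat}, applied with $\eps/2$ to absorb the constant.
\end{proof}

\section{Planning}

As in~\cite{Lib04}, we consider STRIPS instances in which operators have positive and negative preconditions, but only positive effects. Plan existence is NP-complete in this case~\cite{Byl91}. The size $n$ of an instance is the number of its conditions and operators, plus the number of occurrences of conditions in the operators and the goal. A $k$-change alters at most $k$ conditions of the initial state. The decision problem asks whether a plan exists, and the search problem asks for one.

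There are $O(n^k)$ changes. A step that makes no new condition true can be omitted, so plans of at most $n$ steps suffice. The tables therefore have $O(n^k)$ and $O(n^{k+1}\log n)$ bits.

\begin{theorem}\label{plan}
Suppose that Assumption~\ref{hard} holds. For all $k\ge1$ and $\eps>0$, the decision problem for planning with positive effects under $k$-changes requires $\Omega(n^k)$ bits, and the search problem requires $n^{k+1-\eps}$ bits.
\end{theorem}

\begin{proof}
We use Bylander's reduction~\cite{Byl91}. For each variable $z$ of $F$ there are two conditions, one for $z$ and one for $\neg z$. Each can be made true by an operator that requires the other to be false. For each clause there is one more condition. For each literal of the clause, an operator makes this condition true provided that the condition of the literal holds. The initial state is empty, and the goal consists of the conditions of all clauses.

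To add positive unit clauses to $F$, which is all that Lemma~\ref{select} needs, put their conditions in the initial state. No reachable state then contains two complementary literals. A plan exists if and only if the modified formula is satisfiable, and the literals in the final state of any plan extend to a model. The instance has size linear in that of $F$, and the bounds follow as in Theorem~\ref{cover}.
\end{proof}

\section{Conclusions}

Under Assumption~\ref{hard}, the only positive result on hints in~\cite{Lib04} is essentially the best possible. To be ready for $k$ changes, one must in the worst case store about as much as if every modified instance had been solved. Since the hint is arbitrary, the bounds apply to learned clauses, search trees, and any other record of a solver, with no need to analyze the solver itself.

Three points remain open.

\begin{enumerate}
\item The lower bounds follow from average-case hardness against nondeterministic circuits. By Theorem~\ref{converse}, they imply average-case hardness against deterministic circuits. We do not know an exact characterization.
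\item For the search problems, a factor $n^\eps$ separates the lower bound from the table.
\item The hard instances depend on a seed whose existence is proved by a probabilistic argument. We do not construct them explicitly.
\end{enumerate}

\end{document}
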